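# Order-Free Excess Risk Bounds for Completion of Coupled Tensors using Coupled Nuclear Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled nuclear norms control the CP rank of tensors that share a mode. Their known excess risk bound grows exponentially with the tensor order, ignores the positions of the samples, and covers only two tensors. We bound the Rademacher complexity for any number of tensors and every sampling pattern, with absolute constants. The dimension and the order are replaced by the number of samples in a Hamming ball of radius one. A lower bound, also valid for every pattern, agrees with the upper bound up to a factor $O(\sqrt{\ln\ln m})$ and an additive term $O(\sqrt{\ln m})$ per tensor, where $m$ is the sample size. Neither correction can be dropped from the upper bound. We also determine the worst-case complexity up to absolute constants for all orders and sample sizes, and with it the gain from coupling.

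## 1 Introduction

This paper studies the excess risk of coupled tensor completion, in which partially observed tensors with a common mode are imputed jointly. Wimalawarne and Mamitsuka (2018) introduced coupled nuclear norms for this task. In their main theorem, a $K$-mode tensor of side $n$, coupled to a $K'$-mode tensor, contributes the factor $2^{3K+K'}K\sqrt n(\ln n)^{K-1/2}$ to the Rademacher complexity. They left the analysis of more than two tensors open.

Their factor can be reduced by substituting better estimates for spectral norms of random tensors (Tomioka and Suzuki, 2014; Boedihardjo, 2024; Dai and Wang, 2026). Two limitations remain. These estimates grow with $K$ even on patterns whose true complexity does not. Moreover, applying them to one tensor at a time discards the coupling.

We remove both limitations. Suppose that a tensor has $m$ samples, of which at most $D$ lie in any Hamming ball of radius one. We replace the factor above by

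$$C\sqrt{D\ln\Big(2+\frac{\ln 2m}{\ln(2+D)}\Big)+\ln 2m},$$

which involves neither $n$ nor $K$. We show that the correct factor is at least $\sqrt D/C$ for every pattern, and that its maximum over patterns of size $m$ has exact order

$$\sqrt{\min\{m,nK\}\,\ln\Big(2+\frac{\ln m}{\ln (nK)}\Big)}.$$

These are special cases of results for any number of tensors coupled on one mode.

Our notation is as follows. The letter $C$ denotes absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We put $[n]=\{1,\dots,n\}$. The Hamming distance $\rho(i,z)$ is the number of modes in which two multi-indices differ. The spectral norm $\|\mathcal T\|_{\rm sp}$ is the maximum of $\langle\mathcal T,x_1\otimes\cdots\otimes x_K\rangle$ over unit vectors, and the nuclear norm $\|\cdot\|_*$ is its dual.

## 2 Review of Existing Bounds

### 2.1 Bounds for Coupled Norms

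Excess risk bounds are known for coupled norms based on the multilinear rank (Wimalawarne et al., 2018) and for coupled tensor rings (Huang et al., 2020). For the CP rank, take two tensors of side $n$ and orders $K,K'$, sampled on arbitrary sets $\mathrm S,\mathrm P$. Theorem 1 of Wimalawarne and Mamitsuka (2018) concerns coupled decompositions of rank $r$ with coefficients at most $B_{\mathcal W}$ and $B_{\mathcal V}$. It bounds their Rademacher complexity under a $\Lambda$-Lipschitz loss by

$$\frac{C\Lambda r\sqrt n}{|\mathrm S|+|\mathrm P|}\Big[B_{\mathcal W}2^{3K+K'}K(\ln n)^{K-1/2}+B_{\mathcal V}2^{K+3K'}K'(\ln n)^{K'-1/2}\Big].\tag{1}$$

The proof adapts the net argument of Nguyen et al. (2015).

### 2.2 Spectral Norms of Random Tensors

Let $\Sigma$ have independent random signs on a set of $m$ entries of $[n]^K$ and zeros elsewhere. Let $f_k$ be the largest number of these entries in a mode-$k$ fiber. The closest earlier results give the following bounds, up to absolute constants.

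| Source | Bound on $\mathbb E\Vert\Sigma\Vert_{\rm sp}$ |
|---|---|
| Tomioka and Suzuki (2014) | $\sqrt{nK\ln K}$ |
| Boedihardjo (2024) | $\sqrt K\sum_k\sqrt{f_k}+K^3(\ln n)^2$ |
| Dai and Wang (2026) | $C_K(\max_k\sqrt{f_k}+\sqrt{\ln 2m})$, with $C_K$ unspecified |

The theorem of Dai and Wang is two-sided for Gaussian tensors of fixed order, and extends the matrix results of Bandeira and van Handel (2016) and Latała et al. (2018). The bounds of Bandeira et al. (2024) and Aden-Ali (2025) allow correlated entries but involve slices of all dimensions. Random supports and identically distributed entries are treated by Lucca and Pesenti (2026), Zhou and Zhu (2026), Lin and Lu (2026), and Dartois and McKenna (2026).

## 3 Setting: Coupled Nuclear Norms for Many Tensors

Consider $T\ge1$ tensors of orders $K_t\ge2$. They share their first mode, of dimension $n_0$. The other modes are called private and have arbitrary dimensions. We write an index of tensor $t$ as $(j,i)$, where $j\in[n_0]$ and $i\in\mathcal I_t$ is the private multi-index. Tensor $t$ is sampled on a set $S_t$ of size $m_t\ge1$, and $M=\sum_tm_t$.

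Given $r\ge1$ and $B_1,\dots,B_T>0$, the hypothesis class $\mathsf W$ consists of all tuples

$$\mathcal W_t=\sum_{q=1}^r\gamma_{tq}\,x_0^q\otimes x_{t2}^q\otimes\cdots\otimes x_{tK_t}^q,\qquad 0\le\gamma_{tq}\le B_t,\quad t\in[T].$$

All vectors have unit length, and the $x_0^q$ are common to all tensors.

For $T=2$, the class in (1) is obtained by also imposing nuclear norm constraints and rank exactly $r$. Our upper bounds therefore apply to it. Our lower bounds apply to it when the nuclear norm radii are at least $rB_t$ and $r\le n$, since it is then dense in $\mathsf W$.

### 3.1 Degrees of a Sampling Pattern

For a probability vector $\pi$ on $[n_0]$, define the shared and private degrees

$$\Delta_t=\max_{i\in\mathcal I_t}|\{j:(j,i)\in S_t\}|,\qquad d_t(\pi)=\max_{z\in\mathcal I_t}\sum_{(j,i)\in S_t,\ \rho(i,z)\le1}\pi_j .$$

Let $D_t$ be the largest number of points of $S_t$ in a Hamming ball of radius one in $[n_0]\times\mathcal I_t$. Then

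$$\max\{\Delta_t,\max_\pi d_t(\pi)\}\le D_t\le\Delta_t+\max_\pi d_t(\pi).\tag{2}$$

With $h_t=\ln(2m_t)$, put

$$\Phi_t(d)=\Big[d\ln\Big(2+\min\Big\{K_t,\frac{h_t}{\ln(2+d)}\Big\}\Big)+h_t\Big]^{1/2}.$$

The order enters only through a minimum and may be dropped. Differentiation and the inequality $u/(2+u)\le\ln(2+u)$ show that $\Phi_t$ is nondecreasing. Finally, set

$$\Gamma_0=\Big(\sum_tB_t^2\Delta_t\Big)^{1/2}+\max_\pi\sum_tB_t\sqrt{d_t(\pi)},\qquad
\Gamma=\Big(\sum_tB_t^2\Delta_t\Big)^{1/2}+\max_\pi\sum_tB_t\Phi_t(d_t(\pi)).$$

## 4 Theoretical Analysis

Let $\mathcal X_t$ be the data tensors. Let the loss $l$ be bounded by $b_l$ and $\Lambda$-Lipschitz in its second argument. With independent random signs $\sigma_{tji}$, the Rademacher complexity is

$$R=\frac1M\,\mathbb E\sup_{\mathsf W}\sum_t\sum_{(j,i)\in S_t}\sigma_{tji}\,l\big(\mathcal X_t(j,i),\mathcal W_t(j,i)\big).$$

Split the $M$ samples uniformly at random into equal training and test sets. The transductive bound of El-Yaniv and Pechyony (2007), in the form of Shamir and Shalev-Shwartz (2014), states that with probability at least $1-\delta$ the average losses satisfy

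$$L_{\rm Test}-L_{\rm Train}\le4R+b_l\,\frac{11+4\sqrt{\ln(1/\delta)}}{\sqrt{M/2}}$$

uniformly over the class. Every bound on $R$ is thus an excess risk bound. We write $R^*$ for the supremum of $R$ over all data and all bounded $\Lambda$-Lipschitz losses, with the sampling patterns fixed. Proofs of the following results are in the Appendix.

**Theorem 1.** *For any number of tensors, all orders and dimensions, and all sampling patterns,*

$$\frac{\Lambda r}{M}\,\Gamma_0\ \lesssim\ R^*\ \lesssim\ \frac{\Lambda r}{M}\,\Gamma .$$

*In particular, for $T\le2$,*

$$\frac{\Lambda r}{M}\sum_tB_t\sqrt{D_t}\ \lesssim\ R^*\ \lesssim\ \frac{\Lambda r}{M}\sum_tB_t\Phi_t(D_t).\tag{3}$$

The next theorem covers the latent norms of Wimalawarne and Mamitsuka (2018, Theorems 2 and 6). There $\lambda_t$ is the rank of the uncoupled part times its coefficient bound.

**Theorem 2.** *Enlarge $\mathsf W$ by adding to each $\mathcal W_t$ an arbitrary tensor of nuclear norm at most $\lambda_t$. Then*

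$$\frac\Lambda M\Big[r\Gamma_0+\sum_t\lambda_t\sqrt{D_t}\Big]\ \lesssim\ R^*\ \lesssim\ \frac\Lambda M\Big[r\Gamma+\sum_t\lambda_t\Phi_t(D_t)\Big].$$

The bound (1) depends on the patterns only through their sizes. We now identify the best possible bound of that kind for $\mathsf W$.

**Theorem 3.** *Let all private modes have dimension $n\ge2$, let $n_0\le2^n$, and let $1\le m_t\le n_0n^{K_t-1}$. Then*

$$\max_{|S_t|=m_t}R^*\asymp\frac{\Lambda r}{M}\Big[\Big(\sum_tB_t^2\min\{m_t,n_0\}\Big)^{1/2}+\sum_tB_t\Psi_t\Big],$$

*where*

$$\Psi_t^2=\min\{m_t,nK_t\}\,\ln\Big(2+\min\Big\{K_t,\frac{\ln m_t}{\ln(nK_t)}\Big\}\Big).$$

When $n_0=n$, as in (1), the first term is dominated by the second and the inner minimum is redundant. This gives the worst-case formula in the Introduction. In particular, the factor $\sqrt{\ln K}$ in the bound of Tomioka and Suzuki is unnecessary when the sample size is polynomial in $nK$.

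Up to an absolute constant, $\Phi(D)$ is never larger than any bound in the table of Section 2.2. Indeed, $D\le\sum_kf_k\le nK$ and $h\lesssim K\ln n$. Also, Theorem 3 with $m=n^K$ and $n\to\infty$ forces $C_K\gtrsim\sqrt{K\ln K}$. For two tensors of fixed order, the upper bound in (3) has the same order as the one implied by Dai and Wang. The improvement over their result concerns the order and the coupling, and Section 5 shows that it can be polynomial in each.

For a given pattern, the two sides of Theorem 1 are related by

$$\Gamma\le\max_t\sqrt{\ln(2+\min\{K_t,2h_t\})}\;\Gamma_0+\sum_tB_t\sqrt{h_t}.$$

If $D_t\ge m_t^{\varepsilon}$, the two sides of (3) agree up to a factor depending only on $\varepsilon$.

## 5 Examples

### 5.1 Dependence on the Order

Let $5\le K\le n$. For each $k\in[K]$, sample the whole mode-$k$ fiber through $(k,\dots,k)\in[n]^K$. These fibers are at mutual distance at least three, so $D=n$ and $m=nK$. Our bounds give the exact order $\sqrt n$. Every bound in the table is at least of order $\sqrt{nK\ln K}$, which is $n\sqrt{\ln n}$ when $K=n$.

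### 5.2 Gain from Coupling

Take $T$ fully sampled three-mode tensors with $B_t=1$ and $n\le n_0\le2^n$. Theorem 3 gives

$$\frac{MR^*}{\Lambda r}\asymp\sqrt{Tn_0}+T\sqrt n.$$

Without shared factors the order is $T\sqrt{n_0}$, so coupling gains a factor of order $\min\{\sqrt T,\sqrt{n_0/n}\}$. For two tensors the gain is at most two, by (5) below.

### 5.3 Necessity of Both Corrections

Theorem 3 shows that the logarithmic factor in $\Phi$ is needed. For the additive term we adapt an example of Seginer (2000). Let $K\ge3$ and $s=2^K$, and sample $2^s$ diagonal blocks of size $2\times\cdots\times2$. Then $D=K+1$ and $h\asymp s$. With probability at least $1/2$, some block has only positive signs, and its spectral norm is $\sqrt s$. Thus $\mathbb E\|\Sigma\|_{\rm sp}\gtrsim\sqrt h$, although $D\ln(2+K)=o(h)$.

## 6 Conclusion and Future Work

We have bounded the Rademacher complexity of coupled nuclear norms independently of the orders and dimensions, for any number of tensors with a common mode, and determined its worst-case order. For an individual pattern, a gap between $\Gamma_0$ and $\Gamma$ can remain, and closing it needs finer information than degrees. Sharp bounds for several shared modes are a further open problem. We make no claim about the cost of optimizing over these classes.

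# Appendix

## A The Coupled Spectral Norm

For a tuple of tensors $Y=(Y_t)$, define

$$\|Y\|_B=\max_x\sum_tB_t\langle Y_t,x_0\otimes x_{t2}\otimes\cdots\otimes x_{tK_t}\rangle,$$

where $x$ ranges over families of unit vectors. Changing the sign of a private vector makes any summand nonnegative, and the $r$ components of a hypothesis can be optimized separately. Hence $\sup_{\mathsf W}\sum_t\langle Y_t,\mathcal W_t\rangle=r\|Y\|_B$.

Let $\Sigma_t$ have the entries $\sigma_{tji}$ on $S_t$ and zeros elsewhere. Then

$$R^*=\frac{\Lambda r}{M}\,\mathbb E\|\Sigma\|_B.\tag{4}$$

The contraction inequality gives the upper bound. For equality, let $b$ bound the absolute entries of all hypotheses, set all data equal to $-b$, and take $l(u,v)=\Lambda\min\{|u-v|,2b\}$. This loss is affine on the class. We also have

$$\max_tB_t\|Y_t\|_{\rm sp}\le\|Y\|_B\le\sum_tB_t\|Y_t\|_{\rm sp}.\tag{5}$$

## B Proofs of the Theoretical Results

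### B.1 Expectation of the Coupled Spectral Norm

**Theorem 4.** $\Gamma_0\lesssim\mathbb E\|\Sigma\|_B\lesssim\Gamma$.

We use the standard Gaussian comparison, Sudakov–Fernique and Khintchine–Kahane inequalities (Ledoux and Talagrand, 1991), and two results of Talagrand.

**(T1)** (Talagrand, 1994; 2014, Section 10.2.) Let $W\subset\mathbb R^V$ be bounded, with $V$ finite, and let the $Y_a$ be independent with density $e^{-|u|}/2$. There are sets $W_\nu\subset\mathbb R^V$ with $|W_0|=1$ and $|W_\nu|\le2^{2^\nu}$ such that

$$\sup_{w\in W}\sum_{\nu\ge0}2^\nu\operatorname{dist}_\infty(w,W_\nu)\lesssim\mathbb E\sup_{w\in W}\sum_aw_aY_a.$$

**(T2)** (Talagrand, 2014, Section 5.3.) Suppose that $v_1,\dots,v_P$ have pairwise Euclidean distances at least $1$ and $\|v_s\|_\infty\le b$. For a vector $\sigma$ of independent signs, $\mathbb E\max_s\langle\sigma,v_s\rangle\gtrsim\min\{\sqrt{\ln P},1/b\}$.

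We first bound Gaussian sums of monomials in terms of weights on their variables. We then construct suitable weights for rank-one tensors, at a cost independent of the order. Auxiliary processes on fibers also appear in the different arguments of Boedihardjo (2024) and Dai and Wang (2026).

#### B.1.1 Bounding by a Dimension Count

Let $V$ be a finite set of variables and $E$ a finite set of terms. Each $\tau\in E$ has a nonempty set $A_\tau\subset V$, a monomial $y^\tau=\prod_{a\in A_\tau}y_a$, and its own independent standard Gaussian variable $g_\tau$. Assume that numbers $J_a\ge1$ satisfy

$$\sum_{a\in A_\tau}1/J_a\le4\qquad(\tau\in E).\tag{6}$$

For $U\subset V$, put $\psi(U)=\sum_{a\in U}\ln(1+J_a)$. The next lemma uses the tensor power method of Barvinok (2002), Harrow (2013), and Dartois and McKenna (2026).

**Lemma 1.** *Let $F\subset E$, with $A_\tau\subset U$ for all $\tau\in F$. With $0/0=0$, define*

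$$Z_F=\sup_{y\in\mathbb R^V}\frac{|\sum_{\tau\in F}g_\tau y^\tau|}{(\sum_{\tau\in F}(y^\tau)^2)^{1/2}}.$$

*Then $\mathbb P\big(Z_F^2>C(\psi(U)+s)\big)\le e^{-s}$ for all $s\ge1$.*

*Proof.* Put $v(y)=(y^\tau)_{\tau\in F}$ and $q=\lceil\psi(U)+s\rceil$. Let $\mathcal H$ be the real span of the symmetric tensors $v(y)^{\otimes q}$. By (6), the entries of these tensors are monomials whose exponent vectors $\alpha\in\mathbb Z_{\ge0}^U$ satisfy $\sum_a\alpha_a/J_a\le4q$. The number of such vectors bounds the dimension, so

$$\dim\mathcal H\le\sum_{\alpha\in\mathbb Z_{\ge0}^U}e^{4q-\sum_a\alpha_a/J_a}=e^{4q}\prod_{a\in U}(1-e^{-1/J_a})^{-1}\le e^{4q+\psi(U)}\le e^{5q}.$$

Let $\zeta=(g+\sqrt{-1}\,g')/\sqrt2$, where $g'$ is an independent copy of $g$. For real $v$ we have $|\langle g,v\rangle|\le\sqrt2|\langle\zeta,v\rangle|$. For a real symmetric tensor $u$, Wick's formula gives $\mathbb E|\langle\zeta^{\otimes q},u\rangle|^2=q!\|u\|_{\rm F}^2$. If $(u_k)$ is an orthonormal basis of $\mathcal H$, Cauchy–Schwarz therefore yields

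$$\mathbb EZ_F^{2q}\le2^q\sum_k\mathbb E|\langle\zeta^{\otimes q},u_k\rangle|^2=2^qq!\dim\mathcal H\le(2e^5q)^q.$$

By Markov's inequality, $\mathbb P(Z_F^2>2e^6q)\le e^{-q}$. ∎

#### B.1.2 Bounding by Weights

Let $\xi_a$, $a\in V$, be independent exponential variables of mean one.

**Lemma 2.** *Let $L>0$ and let $\mathcal P$ be a nonempty set of pairs $(y,w)\in\mathbb R^V\times[0,\infty)^V$. Suppose that every pair satisfies*

$$\text{(a)}\ \sum_{\tau:\,y^\tau\ne0}\frac{(y^\tau)^2}{\min_{a\in A_\tau}w_a}\le L,\qquad\text{(b)}\ \sum_aw_a\ln(1+J_a)\le L,$$

*and that* (c) $\mathbb E\sup_{\mathcal P}\sum_aw_a\xi_a\le L$. *Then $\mathbb E\sup_{\mathcal P}|\sum_\tau g_\tau y^\tau|\lesssim L$.*

*Proof.* By (c), $\|w\|_\infty\le L$. Apply (T1) to the set of weight vectors, using $Y_a\le|Y_a|$, and replace $W_0$ by $\{0\}$. With $\delta_\nu(w)=\operatorname{dist}_\infty(w,W_\nu)$, we obtain

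$$\sum_{\nu\ge0}2^\nu\delta_\nu(w)\lesssim L.\tag{7}$$

Fix $(y,w)$ and put $\epsilon_k=4^{-k}L$ for $k\ge0$. Let $\nu_k$ be the least $\nu$ with $\delta_\nu(w)\le\epsilon_k$. Choose a nearest point $u^k\in W_{\nu_k}$, and set $U_k=\{a:u^k_a\ge2\epsilon_k\}$. Then $U_0=\emptyset$ and

$$\{a:w_a\ge3\epsilon_k\}\subset U_k\subset\{a:w_a\ge\epsilon_k\}\subset U_{k+1}.\tag{8}$$

For $k\ge1$, let $F_k=\{\tau:A_\tau\subset U_k,\ A_\tau\not\subset U_{k-1}\}$. By (a) and (8), each term with $y^\tau\ne0$ lies in exactly one $F_k$.

Given $k$ and $\nu_k=\nu$, the pair $(F_k,U_k)$ is determined by $(u^k,u^{k-1})$. Since $\nu_{k-1}\le\nu$, it has at most $2^{3\cdot2^\nu}$ possible values. Apply Lemma 1 to each value with the parameter $s+k+4\cdot2^\nu$, where $s\ge0$. Summed over all values, $k$ and $\nu$, the failure probabilities are at most $e^{-s}$. Hence there is a random variable $X\ge0$ with $\mathbb EX\le1$ such that, for all pairs and all $k$,

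$$Z_{F_k}^2\lesssim\psi(U_k)+2^{\nu_k}+k+X.$$

By (b) and (8), $\sum_k\epsilon_k\psi(U_k)\le4L/3$. If $\nu_k=\nu\ge1$, then $\epsilon_k<\delta_{\nu-1}(w)$, so the $\epsilon_k$ with $\nu_k=\nu$ sum to at most $4\delta_{\nu-1}(w)/3$. Thus (7) gives $\sum_k\epsilon_k2^{\nu_k}\lesssim L$. Finally, $\min_{a\in A_\tau}w_a<12\epsilon_k$ for $\tau\in F_k$. Cauchy–Schwarz and (a) give

$$\Big|\sum_\tau g_\tau y^\tau\Big|^2\le\Big(\sum_{k\ge1}\epsilon_kZ_{F_k}^2\Big)\Big(\sum_{k\ge1}\frac1{\epsilon_k}\sum_{\tau\in F_k}(y^\tau)^2\Big)\lesssim L^2(1+X).$$

Taking the supremum, the square root and the expectation finishes the proof. ∎

#### B.1.3 Control of the Private Modes

Let $\mathcal I$ be a finite product set. A *coordinate* is a pair $a=(k,s)$ consisting of a mode and an index in that mode. We identify a point of $\mathcal I$ with its set of coordinates. The point $z^a$ is obtained from $z$ by replacing its coordinate in the mode of $a$ by $a$.

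Let $p(z)=\prod_{a\in z}p_a$ be a product probability with all $p_a>0$. Call $a$ *light* if $p_a\le1/2$, and let $\chi(z)$ count the light coordinates of $z$. Of two distinct coordinates in one mode, at least one is light. Therefore

$$\rho(z,z')\le\chi(z)+\chi(z').\tag{9}$$

For a fixed point $c$ and a set $A$ of coordinates disjoint from $c$, let $Q(A)=\{z\in\mathcal I:z\subset c\cup A\}$.

**Lemma 3.** *Let $d\ge2$, and let $\beta:\mathcal I\to[0,1]$ have sum at most $d$ on every Hamming ball of radius one. Suppose that every $i$ with $\beta(i)>0$ lies in $Q(A)$ and has $\chi(i)\ge\chi(c)$. Then there are $\omega\in[0,1]^A$ and a probability $\mu$ on $Q(A)$ such that*

$$\omega_a\le\mathbb E_{z\sim\mu}\beta(z^a),\qquad\sum_{a\in A}\omega_a\le14d,\qquad\sum_{i\ne c,\ \beta(i)>0}\frac{\beta(i)p(i)}{\min_{a\in i\setminus c}\omega_a}\le16.$$

The absolute constant in the last inequality is what removes the order from our bounds. The proof uses a weighted form of the smallest-last ordering of Matula and Beck (1983).

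*Proof.* For $A'\subset A$, put $P=p(Q(A'))$. Let $\bar p$ be $p$ conditioned on $Q(A')$, which is again a product probability. For $a\in c\cup A'$, define $v_a=\mathbb E_{\bar p}\beta(z^a)\in[0,1]$. Since $z^a$ is independent of the event $a\in z$,

$$\bar p_av_a=\mathbb E_{\bar p}[\beta(z)1_{a\in z}],\qquad\sum_{a\in c\cup A'}(1-\bar p_a)v_a\le\mathbb E_{\bar p}\sum_{a\notin z}\beta(z^a)\le d.\tag{10}$$

By (9) and the assumption on $c$,

$$\sum_{a\in A'}\bar p_av_a=\mathbb E_{\bar p}[\beta(z)\rho(z,c)]\le2\mathbb E_{\bar p}[\beta(z)\chi(z)]=2\sum_{a\in c\cup A'\text{ light}}\bar p_av_a.$$

In the last sum, coordinates with $\bar p_a\le3/4$ contribute at most $3d$, by (10). If a light coordinate has $\bar p_a>3/4$, its mode retains less than $2/3$ of its mass under the conditioning. Each mode has at most one such coordinate, so there are at most $\log_{3/2}(1/P)$ of them. Consequently,

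$$\sum_{a\in A'}v_a\le7d+5\ln(1/P).\tag{11}$$

Start with $A_0=A$, and let $P_s$ and $v^s$ be the quantities above for $A'=A_s$. Choose $a_s\in A_s$ minimizing $v^s_a$, set $A_{s+1}=A_s\setminus\{a_s\}$, and continue until the set is empty. Step $s$ belongs to phase $k\ge0$ if $4^{-k-1}<P_s\le4^{-k}$. Let $s(k)$ be the first step of a nonempty phase. Summing over nonempty phases, define

$$\omega_a=\sum_k2^{-k-1}v_a^{s(k)}1_{a\in A_{s(k)}}.$$

Let $\mu$ be the same mixture of the conditioned measures, with any remaining mass placed at $c$. This gives the first assertion. By (11),

$$\sum_a\omega_a\le\sum_{k\ge0}2^{-k-1}\big(7d+7(k+1)\big)=7d+14\le14d.$$

For $s$ in phase $k$, the conditioned measure at step $s$ is at most four times that at step $s(k)$. Hence

$$\omega_a\ge2^{-k-3}v^s_a\ge2^{-k-3}v^s_{a_s}\qquad(a\in A_s).$$

By (10), the points of $Q(A_s)\setminus Q(A_{s+1})$ have total $\beta p$-mass $(P_s-P_{s+1})v^s_{a_s}$. They therefore contribute at most $2^{k+3}(P_s-P_{s+1})$ to the last sum in the lemma. Within phase $k$ these differences sum to at most $4^{-k}$. The total is at most $\sum_k2^{k+3}4^{-k}=16$. ∎

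#### B.1.4 Final Upper Bound

By Gaussian comparison, we may replace the signs by independent standard Gaussians $g_{tji}$ at the cost of an absolute factor. By continuity, we may restrict the maximum to families $x$ with no zero component. Put $\pi_j=x_0(j)^2$, and let $p_t$ be the product probability on $\mathcal I_t$ with marginals $x_{tk}(s)^2$. We omit $t$ when discussing a single tensor.

**Step 1: removing small entries.** Put $J=6h$, and let $S'$ be the projection of $S$ on $\mathcal I$. For $c\in S'$, define

$$S'_c=\{i\in S':\rho(i,c)\le J\},\qquad A_c=\bigcup_{i\in S'_c}(i\setminus c).$$

Then $|A_c|\le mJ$. A *label* is a triple $\theta=(d,c,H)$ consisting of an integer $2\le d\le m+2$, a point $c\in S'$, and a set $H\subset A_c$ with $|H|\le2d/J$. Set

$$I(d)=\begin{cases}\min\{K,J\},&d<J^4,\\ \min\{K,4h/\ln d\},&d\ge J^4,\end{cases}$$

so that $1\le I(d)\le J$, and let

$$S_\theta=\{(j,i)\in S:\ i\in S'_c,\ |i\setminus(c\cup H)|\le I(d)\}.$$

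Call $i\in S'$ *significant* if $p(i)\ge e^{-2h}$. We assign a label to $x$ as follows.

- Take $d=\lceil d_t(\pi)\rceil+2$.
- Let $c$ minimize $\chi$ on $S'$.
- If $d\ge J^4$ and a significant point exists, take $H=\{a\in A_c:p_a\ge d^{-1/2}\}$. Otherwise take $H=\emptyset$.

If $i$ is significant, then $\chi(c)\le\chi(i)\le2h/\ln2\le3h$. Thus $i\in S'_c$ by (9). Moreover,

$$\sum_{a\notin c}p_a=\sum_{a\in c}(1-p_a)\le\rho(i,c)+\sum_{a\in i}(1-p_a)\le J-\ln p(i)\le2J.$$

When $d\ge J^4$, it follows that $|H|\le2J\sqrt d\le2d/J$, so the label is admissible. In this case all coordinates in $i\setminus(c\cup H)$ have $p_a<d^{-1/2}$, so there are at most $4h/\ln d$ of them.

In either case, $S_\theta$ contains every $(j,i)\in S$ with $i$ significant. The entries outside $S_\theta$ thus contribute at most $B(2m)^{-1}\sum_{S}|g_{ji}|$, uniformly in $x$. Discarding them for all tensors costs at most $\sum_tB_t\lesssim\Gamma$ in expectation.

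Write $\phi_t=\Phi_t(d_t(\pi))$, so that $\sum_tB_t\phi_t\le\Gamma$. The label of $x$ satisfies

$$d+d\ln(1+I(d))+h\lesssim\phi^2.\tag{12}$$

To see this, note that $\ln(1+I(d))\lesssim\ln(2+\min\{K,h/\ln(2+d)\})$. This is immediate for $d\ge J^4$, and follows from $h/\ln(2+d)\gtrsim\sqrt J$ otherwise. Now use $d_t(\pi)\le d\le d_t(\pi)+3$ and $\ln(1+J)\lesssim h$.

**Step 2: passing to monomials.** Let $V$ consist of $[n_0]$ and, for each tensor $t$ and each of its labels $\theta$, a separate copy of $\{*\}\cup A_c$. The terms are $\tau=(t,\theta,j,i)$ with $(j,i)\in S_\theta$. The set $A_\tau$ consists of $j$ and the copy of $\{*\}\cup(i\setminus c)$. Take $J_a=1$ for $j$ and $*$, $J_a=J$ on $H$, and $J_a=I(d)$ on $A_c\setminus H$. Then (6) holds.

Given $x$, call the copy belonging to its label *active*. There is one active copy for each tensor. Put $y_j=x_0(j)$. On an active copy put

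$$y_*=B\prod_kx_k(c_k),\qquad y_{(k,s)}=x_k(s)/x_k(c_k),$$

where $k$ runs over the private modes. On all other copies put $y=0$. The process remaining after Step 1 is exactly $\sum_\tau g_{tji}y^\tau$.

For two families $x,x'$ and a fixed $(t,j,i)$, at most two labels have $y^\tau\ne(y')^\tau$. The increments of this process therefore have at most twice the variance of those of $\sum_\tau g_\tau y^\tau$, in which all $g_\tau$ are independent. By the Sudakov–Fernique inequality it suffices to bound the latter process.

**Step 3: choosing weights.** On the shared variables put

$$w_j=\Gamma^{-1}\sum_tB_t^2\sum_{i:(j,i)\in S_t}p_t(i).$$

For each tensor, apply Lemma 3 with $A=A_c$ and

$$\beta(i)=1_{i\in S'_c}\sum_{j:(j,i)\in S}\pi_j.$$

Its hypotheses hold by the choice of $d$ and $c$. Set $\omega_*=1$. Put $w=(B/\phi)\omega$ on the active copy and $w=0$ on the others. We verify the conditions of Lemma 2 with $L=C\Gamma$.

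*Condition (a).* Bound the reciprocal of the minimum by $1/w_j$ plus the reciprocal of the minimum over the active copy. The first part contributes at most $\Gamma\sum_j\pi_j=\Gamma$. By Lemma 3, and counting $i=c$ separately, the second contributes at most $17\sum_tB_t\phi_t\le17\Gamma$.

*Condition (b).* The shared variables contribute at most $\Gamma^{-1}\sum_tB_t^2\Delta_t\le\Gamma$. Since $|H|\ln(1+J)\le2d$, an active copy contributes at most

$$\frac B\phi\big[\ln2+2d+14d\ln(1+I(d))\big]\lesssim B\phi$$

by (12). The total is $O(\Gamma)$.

*Condition (c).* Write $\xi(N)=\sum_{a\in N}\xi_a$, and note that $\mathbb Ee^{\xi(N)/2}=2^{|N|}$. For sets $N_\alpha$ and numbers $\eta_\alpha$ with $\sum_\alpha e^{-\eta_\alpha}\le1$, Markov's inequality and a union bound give

$$\mathbb E\max_\alpha\big(\xi(N_\alpha)-2|N_\alpha|-2\eta_\alpha\big)_+\le2.\tag{13}$$

For each $t$, apply this to the fibers $\{j:(j,i)\in S_t\}$, $i\in S'_t$, with $\eta=h_t$. We obtain

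$$\mathbb E\sup_x\sum_jw_j\xi_j\le\Gamma^{-1}\sum_tB_t^2(2\Delta_t+2h_t+2)\lesssim\Gamma.$$

Next fix a tensor. For a label $\theta$, an index $j\in[n_0]$ and a point $z\in Q(A_c)$, define the following subset of the copy belonging to $\theta$:

$$N(\theta,j,z)=\{*\}\cup\{a\in A_c:\ z^a\in S'_c,\ (j,z^a)\in S\}.$$

This family of sets does not depend on $x$. If $N(\theta,j,z)\ne\{*\}$, then $z=i^{a'}$ for some $(j,i)\in S$ with $i\in S'_c$ and some $a'\in A_c\cup(c\setminus i)$. Each label therefore gives at most $1+m(m+1)J$ distinct sets. For a given $d$ there are at most $m(1+mJ)^{2d/J}$ labels, and hence at most $e^{C(d+h)}$ sets in all.

We may thus apply (13) with $\eta=C'(d+h)$ for a large absolute constant $C'$. It gives a random variable $X_t\ge0$ with $\mathbb EX_t\le2$ such that all these sets satisfy

$$\xi(N)\le2|N|+2C'(d+h)+X_t.$$

On the active copy, Lemma 3 gives $\sum_a\omega_a\xi_a\le\mathbb E_{j\sim\pi}\mathbb E_{z\sim\mu}\,\xi(N(\theta,j,z))$. For each $z$,

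$$\mathbb E_{j\sim\pi}|N(\theta,j,z)|=1+\sum_{a\in A_c}\beta(z^a)\le1+d+\beta(z)\rho(z,c)\le1+d+J.$$

By (12) and $\phi_t\gtrsim1$, the active copies together contribute at most

$$\sum_t\frac{B_t}{\phi_t}(C\phi_t^2+X_t)\lesssim\Gamma+\sum_tB_tX_t$$

to $\sum_aw_a\xi_a$. The right side is independent of $x$ and has mean $O(\Gamma)$. This proves (c).

Lemma 2 now gives $\mathbb E\|\Sigma\|_B\lesssim\Gamma$. ∎

#### B.1.5 Lower Bound for Every Pattern

**Lemma 4.** *Let the entries of a tensor $Y$ be linear combinations of disjoint sets of independent signs. For every index $z$,*

$$\mathbb E\|Y\|_{\rm sp}\gtrsim\Big(\sum_{\rho(i,z)\le1}\mathbb EY_i^2\Big)^{1/2}.$$

*Proof.* Put $Z=(\sum_{\rho(i,z)=1}Y_i^2)^{1/2}$. Define vectors $u_k$ by $u_k(z_k)=1$ and $u_k(s)=Y_{z^{(k,s)}}/Z$ for $s\ne z_k$, with $0/0=0$. Since $\sum_k(\|u_k\|_2^2-1)\le1$, we have $\prod_k\|u_k\|_2\le\sqrt e$.

Conditionally on the entries at distance one from $z$, the mean of $\langle Y,\bigotimes_ku_k\rangle$ is $Z$. Thus $\mathbb EZ\le\sqrt e\,\mathbb E\|Y\|_{\rm sp}$. Also $|Y_z|\le\|Y\|_{\rm sp}$. The Khintchine–Kahane inequality, applied to the vector $(Y_i)_{\rho(i,z)\le1}$, finishes the proof. ∎

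*Proof of the lower bound in Theorem 4.* Fix $\pi$, take $x_0(j)=\sqrt{\pi_j}$, and let $Y_t$ be the contraction of $\Sigma_t$ with $x_0$. The private vectors of different tensors can be optimized separately, so Lemma 4 gives

$$\mathbb E\|\Sigma\|_B\ge\sum_tB_t\,\mathbb E\|Y_t\|_{\rm sp}\gtrsim\sum_tB_t\sqrt{d_t(\pi)}.$$

Alternatively, take the private vectors to be basis vectors selecting a first-mode fiber $v_t$ of $\Sigma_t$ with $\Delta_t$ samples, and optimize $x_0$. The Khintchine–Kahane inequality gives

$$\mathbb E\|\Sigma\|_B\ge\mathbb E\Big\|\sum_tB_tv_t\Big\|_2\gtrsim\Big(\sum_tB_t^2\Delta_t\Big)^{1/2}.$$

Averaging the two bounds proves the claim. ∎

### B.2 Extremal Sampling Patterns

**Lemma 5.** *Let $n\ge2$, $k\ge1$, $m\ge1$ and $\kappa=\min\{k,\ln m/\ln(nk)\}$. There is a set $S\subset[n]^k$ with $|S|\le m$ whose random sign tensor satisfies*

$$\mathbb E\|\Sigma\|_{\rm sp}\gtrsim\sqrt{\min\{m,nk\}\ln(2+\kappa)}.$$

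*Proof.* Put $N=(n-1)k$, $q=\lfloor\sqrt\kappa/8\rfloor$ and $z=(1,\dots,1)$. If $q<10^5$, then $\kappa$ is bounded. In that case take $\min\{m,N\}$ points at distance one from $z$ and apply Lemma 4.

Otherwise let $S=\{i:q/4\le\rho(i,z)\le8q\}$. Then $|S|\le(N+1)^{8q}\le(nk)^\kappa\le m$. Split $y\in[1,2]^N$ into $k$ blocks $y_s$ of length $n-1$, and define

$$u_s=\sqrt{q/N}\,y_s,\qquad x_s=\frac{(1,u_s)}{\sqrt{1+\|u_s\|_2^2}},\qquad X(y)=x_1\otimes\cdots\otimes x_k.$$

Here $q/k\le\|u_s\|_2^2\le4q/k\le1$. Under the probability $X(y)_i^2$, the distance $\rho(i,z)$ is a sum of independent Bernoulli variables, with mean in $[q/2,4q]$. By Chebyshev's inequality,

$$\sum_{i\notin S}X(y)_i^2\le8/q.\tag{14}$$

Since $4q\le\sqrt N$, the entries on $S$ satisfy $|X(y)_i|\le(4q/N)^{q/8}\le1/N$.

Take a maximal subset of $[1,2]^N$ with pairwise distances at least $\sqrt{8N/q}$. A ball of this radius has volume at most $(16\pi e/q)^{N/2}$, so the subset has at least $q^{N/4}$ points. For two of its points $y,y'$, the identity

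$$u_s-u_s'=\frac{(x_s-x'_s)_{2:n}+(x'_s(1)-x_s(1))\,u'_s}{x_s(1)}$$

gives $\|u_s-u'_s\|_2\le2\|x_s-x'_s\|_2$. All the inner products $\langle x_s,x'_s\rangle$ are positive, so

$$\langle X(y),X(y')\rangle=\prod_s\Big(1-\tfrac12\|x_s-x'_s\|_2^2\Big)\le\exp\Big(-\frac q{8N}\|y-y'\|_2^2\Big)\le e^{-1}.$$

By (14), the restrictions of $X(y)$ and $X(y')$ to $S$ are at distance at least $\sqrt{2-2/e}-2\sqrt{8/q}\ge1$. Now (T2) gives

$$\mathbb E\|\Sigma\|_{\rm sp}\gtrsim\min\{\sqrt{N\ln q},N\}\asymp\sqrt{nk\ln(2+\kappa)}.\qquad∎$$

### B.3 Excess Risk Bounds

*Proof of Theorem 1.* Combine (4) and Theorem 4. For $T\le2$, (2) gives $\Gamma_0\gtrsim\sum_tB_t\sqrt{D_t}$. Together with the monotonicity of $\Phi_t$, it also gives $\Gamma\lesssim\sum_tB_t\Phi_t(D_t)$. ∎

*Proof of Theorem 2.* Support functions add under sums of sets. The argument for (4) therefore gives

$$R^*=\frac\Lambda M\Big[r\,\mathbb E\|\Sigma\|_B+\sum_t\lambda_t\,\mathbb E\|\Sigma_t\|_{\rm sp}\Big].$$

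Apply Theorem 4 to the first term. Its case $T=1$ and (2) give $\sqrt{D_t}\lesssim\mathbb E\|\Sigma_t\|_{\rm sp}\lesssim\Phi_t(D_t)$ for the others. ∎

*Proof of Theorem 3.* For the upper bound, $\Delta_t\le\min\{m_t,n_0\}$ and $d_t(\pi)\le\bar d_t:=\min\{m_t,nK_t\}$. The assumption $n_0\le2^n$ gives $h_t\lesssim\bar d_t$. The ratio $h_t/\ln(2+\bar d_t)$ is at most $2$ if $m_t\le nK_t$, and at most $2\ln m_t/\ln(nK_t)$ otherwise. Hence $\Phi_t(\bar d_t)\lesssim\Psi_t$, and Theorem 1 applies.

For the lower bound, Jensen's inequality shows that adding samples cannot decrease $\mathbb E\|\Sigma\|_B$. It thus suffices to use patterns of sizes at most $m_t$.

First sample $\min\{m_t,n_0\}$ entries of one first-mode fiber in each tensor. Theorem 4 then gives the first term of the claimed bound. Next, for each tensor, place the pattern of Lemma 5 with $k=K_t-1$ in the slice $j=1$, and let $x_0$ be the first basis vector. Since $k\ge K_t/2$, this gives $\mathbb E\|\Sigma\|_B\gtrsim\sum_tB_t\Psi_t$. The better of the two choices attains the sum of the two terms up to an absolute constant, and (4) completes the proof. ∎
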